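# The Factor 1/γ in the Long-Horizon Regret of Online Influence Maximization with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization with node-level feedback, a learner repeatedly seeds $k$ nodes of a network with $n$ nodes and $m$ edges and observes only activation times. The guarantees of Zhang et al. (2022) and Agarwal, Deolankar and Ghuge (2026) for the independent cascade model assume that each node resists all of its in-neighbors with probability at least $\gamma$, and they scale as $1/\gamma$. We ask: *does this factor belong to the problem, or only to its analysis?*

We prove that regret against the optimal seed set is $\Omega(\gamma^{-1}n\sqrt{mT/k})$ in the worst case. This holds for $\gamma\le e^{-8}$, $m\ge n$, $T\ge n^{10}$ and $5\rho\le k\le n/\rho^{C}$, where $\rho=m/(n\gamma^2)$ and $C$ is an absolute constant. We also give a computationally inefficient algorithm whose regret on every instance is $O(\gamma^{-1}n\sqrt{mT\log(en/k)/k})+\mathrm{poly}(n/\gamma)\log^2T$. In the stated range, and for sufficiently large polynomial horizons, these results determine the minimax regret in all five parameters up to a factor $O(\sqrt{\log(en/k)})$.

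## 1. Introduction

Suppose that an advertiser gives a product to $k$ members of a social network and lets word of mouth do the rest. Choosing these members well is the influence maximization problem of Kempe et al. (2003). In its online version, the probabilities with which people influence one another are unknown, and the advertiser learns them over $T$ campaigns.

Much of the literature assumes *edge-level feedback*, which reveals the outcome of each influence attempt (Wang & Chen, 2017; Wen et al., 2017). *Node-level feedback* reveals only who became active and when. For this model, Zhang et al. (2022) obtained regret $\widetilde O(n^{7/2}\sqrt T/\gamma)$. Agarwal et al. (2026) gave the bound $\widetilde O(\gamma^{-1}n\sqrt T\sum_v d_v^{3/2})$ for their algorithm NODE-GLB, where $d_v$ is the in-degree of $v$.

Both analyses treat each node as a generalized linear bandit, and $\gamma$ enters as the smallest slope of the link function. Zhang et al. ask whether it can be removed. Agarwal et al. (Remark 1.4) leave a sharper, instance-specific dependence open. There is reason to expect that it can be removed at no cost. For logistic and other self-concordant bandits, the analogous factor can be moved into a lower-order term (Faury et al., 2020; Lee et al., 2024). This leads to our question:

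> *How far can the regret under node-level feedback be reduced, and does $1/\gamma$ remain in the optimal leading term?*

We show that the leading term can be reduced to $\widetilde O(\gamma^{-1}n\sqrt{mT/k})$. We also construct networks on which every factor in this expression, including the full $1/\gamma$, is necessary.

### 1.1. Problem Setup

**Influence Maximization.** Let $G=(V,E)$ be a simple directed graph with at least one edge. Each edge $e$ is independently *live* with probability $p_e$, and its *weight* is $\theta_e=-\log(1-p_e)$. For a vector $\theta\in\mathbb R^E$, let $\theta(S,v)$ be the sum of its entries over the edges from $S$ to $v$. We call $\theta(V,v)$ the *in-weight* of $v$.

The *cascade* from a seed set $S=S_0$ is the sequence $(S_0,S_1,\dots)$, where $S_\tau$ consists of the nodes at live distance $\tau$ from $S$. The spread $f(S,\theta)$ is the expected number of nodes reached, and $\mathrm{OPT}=\max_{|S|\le k}f(S,\theta)$, where $1\le k\le n$. The marginal gain of a node is $\Delta_v(S,\theta)=f(S\cup\{v\},\theta)-f(S,\theta)$.

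**The Online Setting.** In each of $T\ge2$ rounds, the learner selects any set $S^{(t)}$ of at most $k$ nodes and observes a fresh cascade. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-f(S^{(t)},\theta)\big).$$
This is the $\alpha$-regret of Agarwal et al. with $\alpha=1$. The learner knows $G$, $k$, $T$ and the parameter $\gamma$ below.

### 1.2. Main Results and Techniques

We work under the assumption of Zhang et al. and Agarwal et al.

**Assumption 1.1.** For some $\gamma\in(0,1)$, every node satisfies $\gamma_v:=e^{-\theta(V,v)}\ge\gamma$.

**Theorem 1.2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let $\gamma\le e^{-8}$, $m\ge n$ and $\rho=m/(n\gamma^2)$. Suppose that $5\rho\le k\le n/\rho^C$ and $T\ge n^{10}$. Then there is a directed acyclic graph with $n$ nodes and at most $m$ edges on which every algorithm has*
$$R(T)\ \ge\ c\,\frac n\gamma\sqrt{\frac{mT}{k}}$$
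*for some $\mathbf p\in(0,1)^E$ satisfying Assumption 1.1.*

**Theorem 1.3** (Upper bound). *There is an algorithm, not computationally efficient, that on every instance satisfying Assumption 1.1 has*
$$R(T)\ \le\ 16\,\mathrm{OPT}\sqrt{\frac{\Gamma\,T\log(en/k)}{k}}+\mathrm{poly}(n/\gamma)\log^2T,\qquad \Gamma:=\sum_{(u,v)\in E}\frac1{\gamma_u\gamma_v}.$$

We have $\mathrm{OPT}\le n$ and $\Gamma\le m/\gamma^2$. Hence, in the range of Theorem 1.2, the two bounds match up to $O(\sqrt{\log(en/k)})$ once $T$ exceeds a fixed polynomial in $n$. For fixed $\gamma$ and $m/n$, this range contains all budgets from a constant to a constant fraction of $n$.

Theorem 1.3 also gives an instance-specific dependence on the $\gamma_v$. Since $\sqrt\Gamma\le\sum_vd_v/\gamma_v$, its leading term improves on the per-node bound $\widetilde O(n\sqrt T\sum_vd_v^{3/2}/\gamma_v)$ of Agarwal et al. by a factor of at least $\sqrt k$ on every instance, up to logarithms.

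*Remark* 1.4 (Scope). (i) We do not determine the minimax regret outside the range of Theorem 1.2. In particular, we do not exclude $\gamma$-free bounds with a worse dependence on $k$. (ii) The lower bound concerns $\alpha=1$. For fixed $\alpha<1$, Theorem 1.3 makes the $\alpha$-regret eventually negative, so no information-theoretic bound of order $\sqrt T$ is possible. (iii) We have not optimized the constants or the polynomial requirements.

**Our Techniques.** The factor $1/\gamma$ consists of two factors $\gamma^{-1/2}$, one from each endpoint of an edge. An edge $(u,v)$ is hidden when $v$ is already active. It is also hidden when $u$ fires together with another node whose edge to $v$ has the opposite perturbation. Each form of concealment can hold with probability $1-O(\gamma)$, so only an $O(\gamma^2)$ fraction of the observations is informative.

The difficulty is to make such rare events matter for the reward. If a rare failure at one node costs much of the spread, the learner can simply seed that node. We therefore generate the failure in a barely supercritical branching process, which no single additional seed is likely to repair.

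For the upper bound, we show that Assumption 1.1 permits no stronger concealment. We combine this with the fact that every marginal gain at an optimal seed set is at most $\mathrm{OPT}/k$. A stability lemma with this coefficient, in place of $n$, accounts for the decay in $k$.

## 2. Our Construction

Fix parameters as in Theorem 1.2, and let
$$\lambda=\log(1/\gamma),\qquad d=\lfloor m/n\rfloor,\qquad b=d\lceil\gamma^{-2}\rceil .$$
Then $e^{16}\le\gamma^{-2}\le b\le2\rho$ and $k\ge2b+1$.

Let $B=4^\ell$ be the largest power of $4$ with $C_1kB\le n$, where $C_1$ is an absolute constant fixed below. Put
$$N=2^\ell,\qquad W=\lfloor N^{1/3}\rfloor,\qquad M=4bB.$$
Taking $C$ large ensures that $B\ge b^{36}$. Hence $W\ge b^6$ and $W\ge\ell+2$.

### 2.1. Two Gadgets

The first gadget produces a rare common failure. The second converts a choice of seed into a row of a Hadamard matrix. Both lemmas are proved in Appendix C.

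**Lemma 2.1** (Amplifier). *There is a layered network with $O(W^3)$ nodes and edges and with in-weights at most $\lambda$. It has a start node $s$ and $b$ terminal nodes, called hubs, which have identical in-edges and lie at depth $\tau_0\in[W,2W]$. Moreover:*

*(a) every node other than $s$ and the hubs reaches a given hub with probability at most $1/b$;*

*(b) $s$ reaches no hub with probability at least $\gamma$;*

*(c) $s$ fails to reach a given hub with probability at most $4\gamma$.*

**Lemma 2.2** (Router). *There is a layered network with $O(B)$ nodes and edges and with in-weights at most $8$. It has inputs $a_x$ and outputs $o_{y,c}$, where $x,y\in\mathbb F_2^\ell$ and $c\in\mathbb F_2$.*

*If $a_x$ is its only seed, then only the outputs $o_{y,\langle x,y\rangle}$ can become active. Each does so with probability at least $0.9$, and only at time $\tau_0$. The joint law of their indicators, indexed by $y$, does not depend on $x$. Neither does the expected number of active nodes.*

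### 2.2. The Network

The network has $\lfloor k/(2b+1)\rfloor$ disjoint *groups*. Each group consists of an amplifier, $d$ *monitors* and $b$ *tasks*, so there are at least $k/6$ tasks in all. The start node $s$ has an edge of probability $1-3\gamma$ to each monitor of its group.

**Tasks.** Task $i$ owns a hub $h_i$ and two routers, whose outputs we denote by $o$ and $o'$. It also owns the following nodes.

- There are $4B$ *relays* $u_{Y,c,c'}$, where $Y=(y,y')\in\mathbb F_2^{2\ell}$ and $c,c'\in\mathbb F_2$. A relay has an in-edge of probability $1-4\gamma$ from $h_i$, and in-edges of probability $1/2$ from $o_{y,c}$ and $o'_{y',c'}$. It has an out-edge of weight $1/M$ to each monitor of the group.
- There are $B$ *audience nodes*. Each has an in-edge of probability $1-2\gamma$ from $h_i$, and an in-edge of probability $1/2$ from one monitor. Every monitor serves the audiences of $b/d$ tasks.

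**Slots and stars.** A *slot* is either a singleton $\{s\}$ or the input set of a router. We add new singleton slots until there are exactly $k$ slots. A seed set is *canonical* if it consists of one node from each slot.

We reward canonical sets as follows. A *star* consists of $Q$ new leaves attached to a node by edges of probability $1/2$, where $Q=O(B)$ is fixed in the proof of Lemma 3.1. We attach two stars to each singleton slot. For each router, we add two more copies that share its inputs and are otherwise disjoint, and we attach a star to the output $o_{0,0}$ of each copy. These copies belong to the same task.

For a suitable absolute constant $C_1$, the network has at most $C_1kB\le n$ nodes and at most $C_1kBd\le m$ edges. We pad it to $n$ nodes with isolated nodes. It is acyclic, and we denote its weight vector by $\theta^0$.

### 2.3. The Hidden Parameters

Write $\chi_z(Y)=(-1)^{\langle z,Y\rangle}$ and set
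$$\varepsilon=\frac1{200\,\gamma\sqrt{dBT}} .$$
Since $\gamma^{-2}\le n$, $M\le n$ and $T\ge n^{10}$, we have $\varepsilon\le n^{-4}\le1/(2M)$.

Each task $i$ receives a secret $z_i\in\mathbb F_2^{2\ell}$. In the instance $\theta^z$, every edge leaving its relay $u_{Y,c,c'}$ has weight
$$\frac1M-\varepsilon(-1)^{c+c'}\chi_{z_i}(Y).$$
The instance $\theta^{z,-i}$ is the same, except that task $i$ is left unperturbed.

The perturbations cancel within each quadruple of relays sharing an index $Y$. Every monitor therefore has $\gamma_v=3\gamma/e$. Relays and audience nodes have $\gamma_v=\gamma$, and all other in-weights are at most $\lambda$. Thus all these instances satisfy Assumption 1.1.

## 3. Regret Analysis

We first show that the learner must play canonical sets. We then calculate the cost of missing a secret and the rate at which a secret is revealed.

Fix a canonical set $S$, and let $x_i=(x,x')\in\mathbb F_2^{2\ell}$ be the pair of inputs that it selects for task $i$. Within a group, let $U$ be the set of active relays. They all become active at time $\tau_0+1$. For each task, define
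$$\sigma_{i,Y}=\sum_{c,c'}(-1)^{c+c'}\mathbf 1[u_{Y,c,c'}\in U],\qquad \xi_i=-\varepsilon\sum_Y\chi_{z_i}(Y)\,\sigma_{i,Y}.$$
Every monitor $v$ of the group then has $\theta^z(U,v)=|U|/M+\sum_i\xi_i$, where the sum is over the group's tasks.

**Symmetry.** Relabel the relays of each task by $(c,c')\mapsto(c+\langle x,y\rangle,\ c'+\langle x',y'\rangle)$. By Lemmas 2.1 and 2.2, the joint law of the hubs and relabeled relays depends neither on $S$ nor on the perturbations. It is also invariant under permuting the tasks of a group. In the new labels, the alternating sum is $\tilde\sigma_{i,Y}=\chi_{x_i}(Y)\sigma_{i,Y}$.

**Lemma 3.1.** *Under $\theta^0$, all canonical sets have the same spread $f_0$. Every other set of at most $k$ nodes has spread at most $f_0-1$.*

*Proof.* Under $\theta^0$, the monitors depend on the relays only through $|U|$. The first claim therefore follows from the symmetry above and Lemma 2.2.

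Split $f=f^{\rm star}+f^{\rm core}$, where $f^{\rm star}$ counts the star leaves. Both parts are monotone and submodular. We claim that adding any node to a canonical set increases $f^{\rm core}$ by at most $C_2B$, for an absolute constant $C_2\ge1$. There are three nontrivial cases.

- *A node owned by a task.* It can reach $O(B)$ nodes of that task. It reaches each monitor of the group, and hence each audience node of another task, with probability at most $4B/M=1/b$. Its core spread is at most $O(B)+(d+bB)/b=O(B)$.
- *An inner amplifier node.* By Lemma 2.1(a) and the previous case applied to the hubs, its core spread is at most $O(W^3)+b\cdot\frac1b\cdot O(B)=O(B)$.
- *A monitor $v$.* It serves at most $2B/\gamma^2$ audience nodes. Such a node can be gained only if the edge $(s,v)$ is dead and the node is not reached through its hub. These events are independent and have probabilities $3\gamma$ and at most $6\gamma$. The gain is at most $1+36B$.

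Set $Q=\lceil5C_2B\rceil$. Given a noncanonical set $S'$, let $S_1\subseteq S'$ contain one node from each slot that $S'$ meets. Complete $S_1$ to a canonical set $S$ by adding $j$ nodes. Then $j\ge\max\{1,|S'\setminus S_1|\}$, and the claim gives
$$f^{\rm core}(S')\le f^{\rm core}(S\cup S')\le f^{\rm core}(S)+0.2jQ.$$

Each newly filled slot contributes at least $0.9Q$ expected leaves, so $f^{\rm star}(S_1)\le f^{\rm star}(S)-0.9jQ$. A node of $S'\setminus S_1$ adds at most $0.1Q$ leaves to $S_1$ if it lies in a slot, because that slot is already filled. Otherwise it reaches at most one star and adds at most $0.5Q$ leaves. Altogether, $f(S')\le f_0-0.2jQ\le f_0-1$. ∎

**Lemma 3.2** (Gap Lemma). *Let $g=\varepsilon dB^2/20$. Under $\theta^z$, every canonical set $S$ satisfies*
$$\mathrm{OPT}-f(S,\theta^z)\ \ge\ g\cdot|\{i:x_i\ne z_i\}|-2n^3\varepsilon^2 .$$

*Proof.* Consider one group. Let $w$ be $d$ plus half the number of its audience nodes that are not reached through their hubs. This is the conditional value of activating all of its monitors.

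Given $U$, the hubs and the hub-to-audience edges, each monitor stays inactive with probability $3\gamma e^{-\theta^z(U,v)}$. The group therefore contributes
$$3\gamma\,\mathbb E\big[w\,e^{-|U|/M}\big(1-e^{-\sum_i\xi_i}\big)\big]$$
to $f(S,\theta^z)-f_0$. Since $|\sum_i\xi_i|\le M\varepsilon\le1/2$, expanding the exponential and summing over groups gives
$$\Big|f(S,\theta^z)-f_0-\varepsilon\sum_{i,Y}\chi_{x_i+z_i}(Y)\,\kappa_{i,Y}\Big|\le n^3\varepsilon^2,\qquad \kappa_{i,Y}:=-3\gamma\,\mathbb E\big[w\,e^{-|U|/M}\tilde\sigma_{i,Y}\big].\tag{1}$$
By symmetry, $\kappa_{i,Y}$ does not depend on $S$. We next bound it from below.

Condition on the hubs, the router outputs and the hub-to-audience edges, and call this information $\mathcal H$. Then $w$ is fixed and the relays are independent. If relay $u$ has conditional activation probability $\pi$, then
$$\mathbb E\big[e^{-|U|/M}\mathbf 1[u\in U]\mid\mathcal H\big]=\mathbb E\big[e^{-|U|/M}\mid\mathcal H\big]\,\psi(\pi),\qquad\psi(\pi)=\frac{\pi e^{-1/M}}{1-\pi+\pi e^{-1/M}}.$$
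The first factor on the right is at least $1/e$. Also, $0.9\le e^{-1/M}\le\psi'\le e^{1/M}\le 1/0.9$ on $[0,1]$.

If at most one router output feeding quadruple $Y$ is active, then $\pi$ depends on at most one of $c,c'$. The alternating sum of the values $\psi(\pi)$ is then zero.

If two outputs are active, let $\varphi=4\gamma$ when $h_i$ is active and $\varphi=1$ otherwise. In the new labels, the alternating sum is
$$\psi(1-\varphi/4)-2\psi(1-\varphi/2)+\psi(1-\varphi)\ \le\ \frac{\varphi}{3.6}-0.45\varphi\ \le\ -\frac\varphi8 .$$

Thus every outcome of $\mathcal H$ contributes nonnegatively to $\kappa_{i,Y}$. With probability at least $0.81\gamma$, two outputs are active and no hub is. In that case $\varphi=1$ and $w\ge bB/2$. Hence
$$\kappa_{i,Y}\ \ge\ 3\gamma\cdot0.81\gamma\cdot\frac{bB}2\cdot\frac1{8e}\ \ge\ \frac{dB}{20}.$$

Finally, use (1) to compare $S$ with the canonical set that has $x_i=z_i$ for all $i$. If $x_i\ne z_i$, then $\chi_{x_i+z_i}(Y)=-1$ for exactly $B/2$ indices $Y$. Task $i$ therefore loses at least $\varepsilon B\cdot dB/20=g$. ∎

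**Lemma 3.3** (Information Lemma). *Let $D_i(S)$ be the KL divergence of the cascade law from $S$ under $\theta^{z,-i}$ with respect to its law under $\theta^z$.*

*(a) For every $S$, $D_i(S)\le44\,dBM\varepsilon^2$.*

*(b) For canonical $S$, with the other secrets fixed, the average of $D_i(S)$ over $z_i$ is at most $5000\,\gamma^2dB\varepsilon^2$.*

*Proof.* For $j\ge1$ and $a,a'\in[j/(2M),1]$, bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Ber}(1-e^{-a})\,\|\,\mathrm{Ber}(1-e^{-a'})\big)\le\frac{(a-a')^2}{(1-e^{-a'})e^{-a'}}\le\frac{11M(a-a')^2}{j}.\tag{2}$$
The two instances differ on $4dB$ edges, and the cascade is a function of the live edges. Applying (2) with $j=1$ to each of these edges proves (a).

For canonical $S$, the two laws differ only in how the inactive monitors respond to $U$ at time $\tau_0+2$. A monitor is still inactive at that point with probability $3\gamma$, independently of $U$. By (2) with $j=|U|$,
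$$D_i(S)\le33\,\gamma d\;\mathbb E\big[M\xi_i^2/|U|\big],$$
where $0/0=0$. By orthogonality of characters, the average of $\xi_i^2$ over $z_i$ is $\varepsilon^2\sum_Y\sigma_{i,Y}^2$.

The four signs in a quadruple sum to zero. So $|\sigma_{i,Y}|$ is at most the smaller of its numbers of active and inactive relays, which is at most $2$. Summing over the group,
$$\sum_{i,Y}\sigma_{i,Y}^2\le2\min\{|U|,M-|U|\}\le\frac{4|U|(M-|U|)}M .$$
By Lemma 2.1(c), each relay is inactive with probability at most $8\gamma$. Symmetry among the $b$ tasks now gives
$$\mathbb E\Big[\frac M{|U|}\sum_Y\sigma_{i,Y}^2\Big]\le\frac{32\gamma M}b=128\gamma B .$$
Since $33\cdot128<5000$, part (b) follows. ∎

*Proof of Theorem 1.2.* Fix an algorithm.

**Step 1: Noncanonical rounds are rare.** The perturbations change any spread by at most $n^3\varepsilon\le1/4$ (Appendix B). By Lemma 3.1, a noncanonical round costs at least $1/2$ in each of our instances.

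Note that $\gamma^{-1}n\sqrt{m/k}=n^{3/2}\sqrt{\rho/k}\le n^{3/2}$. We are therefore done if some $\theta^{z,-i}$ causes regret at least $n^{3/2}\sqrt T$. Otherwise, each $\theta^{z,-i}$ has at most $2n^{3/2}\sqrt T$ noncanonical rounds in expectation.

**Step 2: The secrets stay hidden.** Let $\mathbb P^z$ and $\mathbb P^{z,-i}$ be the laws of the whole interaction. The latter does not depend on $z_i$. The chain rule and Lemma 3.3 give
$$\frac1B\sum_{z_i}\mathrm{KL}(\mathbb P^{z,-i}\|\mathbb P^z)\le5000\gamma^2dB\varepsilon^2T+88\,dBM\varepsilon^2n^{3/2}\sqrt T\le\frac18+\frac{Mn^{3/2}}{\gamma^2\sqrt T}\le\frac12 .$$
Let $T_i(x)$ count the canonical rounds with $x_i=x$. Since $\sum_xT_i(x)\le T$, Pinsker's and Jensen's inequalities yield
$$\frac1B\sum_{z_i}\mathbb E^z[T_i(z_i)]\le\frac TB+\frac T2\le\frac{3T}4 .$$

**Step 3: Sum over tasks.** Since $kg\le n^3\varepsilon\le1/2$, a noncanonical round costs at least $g$ per task. Together with Lemma 3.2, this shows that the regret under $\theta^z$ is at least
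$$g\sum_i\big(T-\mathbb E^z[T_i(z_i)]\big)-2n^3\varepsilon^2T.$$
Its average over $z$ is at least
$$\frac{gkT}{24}-n^4=\frac{kB\sqrt{dBT}}{96000\,\gamma}-n^4 .$$
The first term is at least $\sqrt T\ge n^5$, so the difference is at least half of it. Substituting $B>n/(4C_1k)$ and $d\ge m/(2n)$ completes the proof. ∎

## 4. A Nearly Matching Algorithm

### 4.1. Algorithm Overview

In this section $m=|E|$. Let $\Theta$ be the convex set of nonnegative weight vectors satisfying Assumption 1.1, and put
$$K=\frac{nm}{\gamma^2},\qquad H=m\log(3nT^2),\qquad\zeta=\frac1{24\sqrt H},\qquad\eta=\frac\zeta{9K^2}.$$
The algorithm first confines the weights to a small set and then plays optimally for that set.

**Algorithm 1.**

1. Seed each singleton $\{u\}$ for $N_0=\lceil2m^2\log(2mnT)/(\gamma\eta)^2\rceil$ rounds. Let $\hat p_{uv}$ be the fraction of these rounds in which $v\in S_1$.
2. Let $\mathcal C=\{\theta\in\Theta:|1-e^{-\theta_e}-\hat p_e|\le\gamma\eta/(2m)\text{ for all }e\}$. If $\mathcal C$ is empty, play arbitrarily.
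3. Choose a $1/(nT^2)$-net $\mathcal N\subseteq\mathcal C$ in the $\ell_1$ norm, with $\log|\mathcal N|\le H$.
4. For the remaining rounds, follow a randomized policy that minimizes the largest $T$-round regret over $\mathcal N$.

The set $\mathcal C$ is convex. Its $\ell_1$-diameter is at most $\eta$, because $|\theta_e-\theta'_e|\le|p_e-p'_e|/\gamma$ on $\Theta$. The net exists by the standard volume bound, and Step 4 solves a finite zero-sum game.

### 4.2. Regret Analysis

Fix a reference point $\bar\theta\in\Theta$ and a seed set $S$. Delete the edges into $S$. For each $v\notin S$, merge the edges from $S$ to $v$ into one *seed link*. Every remaining edge is an *inner link*. These operations do not change the law of the cascade.

A link is *exposed* if a live path from $S$ reaches its tail while avoiding its head. Seed links are always exposed. Let $q_i$ be the probability under $\bar\theta$ that link $i$ is exposed.

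Set $w_i=\gamma_v$ for a seed link into $v$, and $w_i=\gamma_u\gamma_v$ for an inner link $(u,v)$, with both evaluated at $\bar\theta$. For $\delta\in\mathbb R^E$, let $\delta_i$ be the sum of $\delta$ over the edges of link $i$. Define
$$L_S(\delta)=\sum_iq_i|\delta_i|,\qquad\|\delta\|_S^2=\sum_iw_iq_i^2\delta_i^2 .$$
For a function $\Phi$ of the cascade from $S$, let $D\Phi[\delta]$ be the derivative of $\theta\mapsto\mathbb E_\theta\Phi$ at $\bar\theta$ in direction $\delta$. We write $Df_S[\delta]$ when $\Phi$ is the number of active nodes.

The following two lemmas are proved in Appendix D.

**Lemma 4.1** (Sampling Lemma). *For every $a\in\mathbb R^E$, there is a function $\Phi$ of the cascade with $D\Phi[a]=\|a\|_S$, $\mathbb E_{\bar\theta}\Phi^2\le1$ and $|\Phi|\le K$.*

**Lemma 4.2** (Stability Lemma). *For every $\delta\in\mathbb R^E$:*

*(a) $|Df_S[\delta]|\le\max_v\Delta_v(S,\bar\theta)\cdot L_S(\delta)$;*

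*(b) if $\bar\theta+\delta\ge0$, every function $\Phi$ of the cascade satisfies*
$$\big|\mathbb E_{\bar\theta+\delta}\Phi-\mathbb E_{\bar\theta}\Phi-D\Phi[\delta]\big|\le9\|\Phi\|_\infty\|\delta\|_1L_S(\delta).$$

*Proof of Theorem 1.3.* The first phase costs at most $n^2N_0=\mathrm{poly}(n/\gamma)\log^2T$. By Hoeffding's inequality, $\mathcal C$ misses the true weights with probability at most $1/(nT)$, which costs at most $1$. Assume from now on that it contains them. The symbols $\mathrm{OPT}$ and $\Gamma$ refer to the true weights.

Replacing the true weights by the nearest net point changes the regret of any policy by at most $(nT^2+2nT)/(nT^2)\le3$. By the minimax theorem, it remains to bound the optimal Bayesian regret for an arbitrary prior on $\mathcal N$. We analyze Thompson sampling, following the method of Russo & Van Roy (2016).

Condition on the history before round $t$. Let $\theta$ have the posterior law $\nu$, take $\bar\theta=\mathbb E\theta\in\mathcal C$, and put $\delta=\theta-\bar\theta$. Let $S^*$ be an optimal set of size $k$ for $\theta$, with ties broken by a fixed rule. The played set $S'$ has the law of $S^*$ and is independent of $\theta$. Define
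$$a=\mathbb E[\delta\mid S^*],\qquad X^2=\mathbb E\|a\|_{S'}^2,\qquad Z^2=\mathbb E\|\delta\|_{S'}^2 .$$
Let $I_t$ and $J_t$ be the mutual information that the cascade carries about $S^*$ and about $\theta$, respectively, given $S'$.

**Step 1: Bound the errors by information.** Fix $S$ and a law $\mu$ on $\mathcal N$ with mean $\bar\theta+a'$. Let $P_\mu$ and $P_\nu$ be the corresponding mixtures of cascade laws. Take $\Phi$ from Lemma 4.1 for $a'$. Its second moment under either mixture is at most $1+K^2\eta\le2$. By (7) in Appendix B, its two means differ by at most $\sqrt{8\,\mathrm{KL}(P_\mu\|P_\nu)}$.

Expand both means using Lemma 4.2(b), and note that $L_S(\delta)\le(\sqrt m/\gamma)\|\delta\|_S\le K\|\delta\|_S$. This gives
$$\|a'\|_S\le\sqrt{8\,\mathrm{KL}(P_\mu\|P_\nu)}+\zeta\big(\mathbb E_\mu\|\delta\|_S+\mathbb E_\nu\|\delta\|_S\big).$$
Apply this with $S=S'$, first with $\mu$ the point mass at $\theta$ and then with $\mu=\nu(\cdot\mid S^*)$. Taking root mean squares yields $Z\le\sqrt{8J_t}+2\zeta Z$ and $X\le\sqrt{8I_t}+2\zeta Z$. Thus
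$$Z\le6\sqrt{J_t},\qquad X\le3\sqrt{I_t}+2\zeta Z.\tag{3}$$

**Step 2: Decouple the seed set from the error.** Let $(S,y)$ be any random pair of a seed set and a vector, and let $S''$ be an independent copy of $S$. We claim that
$$\mathbb E L_S(y)\le2\sqrt{\Gamma\;\mathbb E\|y\|_{S''}^2}.\tag{4}$$
Apply (8) in Appendix B to each seed link, using the $d_v$-dimensional vector $(\mathbf 1[u\in S,\,v\notin S])_{(u,v)\in E}$. Apply it also to each edge, using the scalar $q_{uv}$, which we set to zero when the edge is not an inner link.

Cauchy–Schwarz then gives $\mathbb EL_S(y)\le\sqrt{\Gamma'\,\mathbb E\|y\|_{S''}^2}$, where
$$\Gamma'=\sum_v\frac{d_v}{\gamma_v}+\sum_{(u,v)\in E}\frac1{\gamma_u\gamma_v}$$
is evaluated at $\bar\theta$. Since $\Gamma'\le2e^\eta\Gamma\le4\Gamma$, the claim follows.

**Step 3: Bound the regret of one round.** By Lemma B.1 and $\mathrm{OPT}\ge k$,
$$\Delta_v(S^*,\bar\theta)\le\frac{\mathrm{OPT}}k+3n\eta\le\frac{2\,\mathrm{OPT}}k=:\Delta .$$
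Expand $r_t=\mathbb E[f(S^*,\theta)-f(S',\theta)]$ around $\bar\theta$. The constant terms cancel. Moreover, $\mathbb E\,Df_{S'}[\delta]=0$ and $\mathbb E\,Df_{S^*}[\delta]=\mathbb E\,Df_{S^*}[a]$. Lemma 4.2, followed by (4) and (3), gives
$$\begin{aligned}r_t&\le\Delta\,\mathbb EL_{S^*}(a)+9n\eta\big(\mathbb EL_{S^*}(\delta)+\mathbb EL_{S'}(\delta)\big)\\&\le2\sqrt\Gamma\,(\Delta X+2\zeta Z)\\&\le2\Delta\sqrt\Gamma\,\big(3\sqrt{I_t}+24\zeta\sqrt{J_t}\big).\end{aligned}$$

**Step 4: Sum over rounds.** The chain rule for mutual information gives $\sum_t\mathbb EI_t\le\log\binom nk\le k\log(en/k)$ and $\sum_t\mathbb EJ_t\le H$. By Cauchy–Schwarz, the Bayesian regret is at most
$$2\Delta\sqrt{\Gamma T}\,\big(3\sqrt{k\log(en/k)}+1\big)\le16\,\mathrm{OPT}\sqrt{\Gamma T\log(en/k)/k}.\qquad∎$$

## 5. Conclusion

For the parameters of Theorem 1.2 and sufficiently long polynomial horizons, the minimax regret under node-level feedback is $\widetilde\Theta(\gamma^{-1}n\sqrt{mT/k})$. The graph-dependent factor in the NODE-GLB bound can therefore be reduced polynomially, while $1/\gamma$ remains in the optimal rate. Two questions left by this work are how short the horizon can be, and whether a polynomial-time algorithm with an offline oracle can attain Theorem 1.3.

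## A. Further Related Work

**Upper bounds.** Yang & Truong (2021) obtain $\widetilde O(\sqrt T)$ regret under node-level feedback in a model with edge features. Under edge-level feedback, Liu et al. (2022) sharpen the analysis of Wang & Chen (2017) using variances. The reduction of Hu & Ghuge (2026), applied with edges as items, gives $\widetilde O(n\sqrt{mT})$ under edge-level feedback. Up to logarithms, the leading term of Theorem 1.3 is smaller when $k\gg\gamma^{-2}$, despite the weaker feedback. Pasteris et al. (2024) obtain $(1-1/e)$-regret $\widetilde O(n\sqrt{nkT})$ for rewards in $[0,n]$, without Assumption 1.1.

**Lower bounds.** Carpentier & Valko (2016) treat a one-step model with a single seed. The lower bounds of Wang & Chen (2017) concern general bandits with triggered arms. We know of no published lower bound for influence maximization that depends on $\gamma$.

**Borrowed ideas.** Removing one task's perturbation at a time is standard for combinatorial bandits (Audibert et al., 2014). Building reliable networks from unreliable parts goes back to von Neumann (1956) and Moore & Shannon (1956). The skeleton of our router is the known OR-circuit for the Sylvester–Hadamard matrix (see Jukna & Sergeev, 2013).

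Passing from Bayesian to worst-case regret by duality follows Bubeck et al. (2015). Lemma 4.2 refines the observation-weighted smoothness bounds of Wang & Chen, Zhang et al. and Agarwal et al. Its proof uses the reverse reachable sets of Borgs et al. (2014).

## B. Preliminaries

**Coupling.** Coupling each edge shows that the cascade laws under $\theta$ and $\theta'$ are within total variation distance $\|\theta-\theta'\|_1$. In particular, spreads differ by at most $n\|\theta-\theta'\|_1$.

**Submodularity.** The expected number of active nodes in any fixed subset of $V$ is a monotone submodular function of the seed set, since it is an average of coverage functions (Kempe et al., 2003).

**Lemma B.1.** *If $S$ is optimal and $|S|=k$, then $\Delta_v(S)\le f(S)/k$ for every $v$.*

*Proof.* Let $v\notin S$ and $S^+=S\cup\{v\}$. Optimality gives
$$f(S^+)-f(S^+\setminus\{u\})\ge\Delta_v(S)\quad\text{for every }u\in S^+.\tag{5}$$
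Submodularity gives
$$\sum_{u\in S^+}\big(f(S^+)-f(S^+\setminus\{u\})\big)\le f(S^+)=f(S)+\Delta_v(S).\tag{6}$$
Combining (5) and (6) proves the lemma. ∎

**Two standard inequalities.** Cauchy–Schwarz and $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$ give
$$|\mathbb E_P\Phi-\mathbb E_{P'}\Phi|^2\le2\big(\mathbb E_P\Phi^2+\mathbb E_{P'}\Phi^2\big)\,\mathrm{KL}(P\|P').\tag{7}$$
If $x,y$ are random vectors in $\mathbb R^j$ and $x'$ is an independent copy of $x$, then
$$\mathbb E|x^\top y|\le\sqrt{j\;\mathbb E(x'^\top y)^2}.\tag{8}$$
Indeed, let $\Sigma=\mathbb E xx^\top$. Then $|x^\top y|\le\|x\|_{\Sigma^+}\|y\|_\Sigma$ almost surely, and $\mathbb E\|x\|_{\Sigma^+}^2\le j$.

## C. Proofs of the Gadget Lemmas

### C.1. Proof of Lemma 2.1

Let $\beta=1/(2b)$ and $J=\lceil\log_2(20b)\rceil$. Take $W+J+1$ layers of $W$ nodes, with $s$ before the first layer and the hubs after the last. Thus $\tau_0=W+J+2$. Connect consecutive levels completely, using these weights:

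| Edges entering | Weight |
|---|---|
| layer $1$ | $\theta_s\in(0,1)$, chosen below |
| layers $2,\dots,W$ | $(1+\beta)/W$ |
| layers $W+1,\dots,W+J$ | $8/W$ |
| the last layer and the hubs | $\lambda/W$ |

The claims about size and in-weights are immediate.

**Part (a).** Let $y_j$ be the probability that a given node of layer $j$ reaches a given hub. If the edges leaving that layer have weight $\mu/W$, Jensen's inequality gives $y_j\le1-e^{-\mu y_{j+1}}$. The last layer has $y_j\le\lambda/W$. For $j\ge W$, it follows that
$$y_j\le\frac{\lambda^28^J}W\le\frac{\lambda^2(40b)^3}{b^6}\le\frac1b=2\beta .$$
Since $1-e^{-2\beta(1+\beta)}\le2\beta$, this bound propagates to all earlier layers.

**Part (b).** Let $X_j$ count the nodes of layer $j$ reached from $s$. For $j<W$, given $X_j=x$, the variable $X_{j+1}$ is binomial with parameters $W$ and $p=1-e^{-(1+\beta)x/W}$.

Put $\nu=3\beta/2$, $x_0=\beta W/10$ and $\epsilon_0=e^{-\nu x_0}\le e^{-W^{2/3}/30}$. For $0\le x\le x_0$, the inequality $1-e^{-y}\ge y(1-y/2)$ gives
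$$(W-1)\,p\,(1-e^{-\nu})\ge\nu x(1+\beta)\Big(1-\frac\beta{20}\Big)\Big(1-\frac\beta{10}\Big)\Big(1-\frac{3\beta}4\Big)\ge\nu x .$$
By monotonicity, the left side is at least $\nu\min\{x,x_0\}$ for all $x\ge0$. The binomial generating function and its derivative therefore give
$$\mathbb E[e^{-\nu X_{j+1}}\mid X_j=x]\le e^{-\nu\min\{x,x_0\}}\le e^{-\nu x}+\epsilon_0,\tag{9}$$
$$\mathbb E[X_{j+1}e^{-\nu X_{j+1}}\mid X_j=x]\le Wp\,e^{-\nu}e^{-\nu\min\{x,x_0\}}\le e^{-\beta/2}xe^{-\nu x}+W\epsilon_0.\tag{10}$$

If $\theta_s=(1+\beta)x_0/W$, the same calculation gives $\mathbb Ee^{-\nu X_1}\le\epsilon_0$. Then (9) yields $\Pr(X_W=0)\le W\epsilon_0<\gamma$. If $\theta_s=0$, this probability is $1$. By continuity, we can choose $\theta_s\in(0,1)$ so that $\Pr(X_W=0)=\gamma$. This proves (b).

**Part (c).** Iterating (10) gives
$$\mathbb E[X_We^{-\nu X_W}]\le We^{-\beta(W-1)/2}+W^2\epsilon_0\le2W^2\epsilon_0 .$$
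For $1\le x\le x_0/2=W/(40b)$, we have $xe^{-\nu x}\ge\sqrt{\epsilon_0}$. Hence
$$\Pr\big(0<X_W\le W/(40b)\big)\le2W^2\sqrt{\epsilon_0}\le\gamma/2 .$$

Now consider the next $J$ layers. Suppose that $y=\min\{X_j/W,1/4\}\ge1/(40b)$. The next layer's expected active fraction is at least $1-e^{-8y}\ge3y$. By Hoeffding's inequality, that fraction is at least $2y$, except with probability $e^{-W/(800b^2)}\le\gamma/(2J)$. Consequently, $X_{W+J}\ge W/2$ with probability at least $1-2\gamma$.

Given any such value of $X_{W+J}$, the nodes of the last layer are independently inactive with probability at most $\sqrt\gamma$. A given hub is then inactive with probability at most
$$\gamma\big(1+\sqrt\gamma\,(e^{\lambda/W}-1)\big)^W\le\gamma e^{2\lambda\sqrt\gamma}\le2\gamma .$$
The total failure probability is at most $4\gamma$. ∎

### C.2. Proof of Lemma 2.2

Start from a skeleton with vertices $(j,z,c)$, where $0\le j\le\tau_0-2$, $z\in\mathbb F_2^\ell$ and $c\in\mathbb F_2$. For $1\le j\le\ell$, add the arcs
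$$(j-1,z,c)\to(j,z',c+z_jz'_j)$$
for both vectors $z'$ that agree with $z$ outside coordinate $j$. For $j>\ell$, add the arc $(j-1,z,c)\to(j,z,c)$.

All in-degrees are at most $2$. The descendants of $(0,x,0)$ form a tree with leaves $(\tau_0-2,y,\langle x,y\rangle)$. Its vertices at each level are indexed by prefixes of $y$, in the same way for every $x$.

Replace each vertex by a bundle of $r=100\tau_0$ nodes. Replace each arc by a complete bipartite graph with edge weight $4/r$. Join $a_x$ to the nodes of bundle $(0,x,0)$ with weight $2$. Join the nodes of bundle $(\tau_0-2,y,c)$ to $o_{y,c}$ with weight $8/r$.

The in-weights are at most $8$, and the size is $O(N\tau_0^3)=O(B)$. The claims about timing and about independence of $x$ follow from the tree structure.

Finally, follow the path to an output. Each node of the first bundle is independently activated with probability $1-e^{-2}$. The same lower bound holds in any later bundle whose predecessor is at least half active. By Chebyshev's inequality, such a bundle fails to be half active with probability at most $2/r$. The output therefore fails with probability at most $2\tau_0/r+e^{-4}<0.1$. ∎

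## D. Proofs of the Sampling and Stability Lemmas

### D.1. Proof of Lemma 4.1

If $\|a\|_S=0$, take $\Phi=0$. Otherwise, we construct one statistic for each link and combine them. Unmarked expectations are under $\bar\theta$.

Let $A_\tau=S_0\cup\dots\cup S_\tau$, and let $\mathcal F_\tau$ be the history through step $\tau$. Define the residuals
$$r_{v,\tau}=\mathbf 1[v\notin A_\tau]\big(e^{-\bar\theta(S_\tau,v)}-\mathbf 1[v\notin A_{\tau+1}]\big).$$
Given $\mathcal F_\tau$, they are centered and independent across $v$. Their conditional variances are at most $e_{v,\tau}:=\mathbf 1[v\notin A_\tau]e^{-\bar\theta(S_\tau,v)}$.

Under a general $\theta$, the conditional mean of $r_{v,\tau}$ is $\mathbf 1[v\notin A_\tau](e^{-\bar\theta(S_\tau,v)}-e^{-\theta(S_\tau,v)})$, which vanishes at $\bar\theta$. Hence every $\mathcal F_\tau$-measurable $\phi$ satisfies
$$D(\phi\,r_{v,\tau})[a]=\mathbb E\big[\phi\,e_{v,\tau}\,a(S_\tau,v)\big].\tag{11}$$

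**Seed links.** For the seed link $i$ into $v$, set $Z_i=r_{v,0}$ and $s_i=e^{-\bar\theta(S,v)}\ge\gamma_v$. Then $DZ_i[a]=s_ia_i$ and $\mathbb EZ_i^2\le s_i$.

**Inner links.** Fix $v\notin S$ and $\tau\ge1$. Given $\mathcal F_{\tau-1}$, the indicators $x_u=\mathbf 1[u\in S_\tau]$ are independent. Their means are
$$\pi_u=\mathbf 1[u\notin A_{\tau-1}]\big(1-e^{-\bar\theta(S_{\tau-1},u)}\big)\le1-\gamma_u .$$
On histories with $v\notin A_{\tau-1}$, reweight this conditional law in proportion to $e_{v,\tau}$. The indicators of the in-neighbors of $v$ remain independent, and their means become
$$\tilde\pi_u=\frac{\pi_ue^{-\bar\theta_{uv}}}{1-\pi_u+\pi_ue^{-\bar\theta_{uv}}}\le1-\gamma_u .$$
Set $\phi_{uv,\tau}=(x_u-\tilde\pi_u)/(1-\tilde\pi_u)$. Under the reweighted law, $\phi_{uv,\tau}$ has mean zero and second moment at most $\tilde\pi_u/\gamma_u$. Also, $\phi_{uv,\tau}x_u=x_u$.

For the inner link $i=(u,v)$, define
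$$Z_i=\sum_{\tau=1}^{n-1}\phi_{uv,\tau}\,r_{v,\tau},\qquad s_i=\sum_{\tau=1}^{n-1}\mathbb E\big[\mathbf 1[u\in S_\tau]\,e_{v,\tau}\big].$$
In (11), the terms of $a(S_\tau,v)$ from in-neighbors other than $u$ vanish by independence under the reweighted law. Thus $DZ_i[a]=s_ia_i$.

The number $s_i$ is the probability that $u$ becomes active and $v$ is still inactive one step later. This happens whenever $i$ is exposed and all edges into $v$ are dead. These two events are independent, so $s_i\ge\gamma_vq_i$.

**Combining the statistics.** Put $\gamma'_i=1$ for a seed link and $\gamma'_i=\gamma_u$ for an inner link $(u,v)$. In both cases, $s_i\gamma'_i\ge w_iq_i$.

Terms belonging to different pairs $(v,\tau)$ are orthogonal. Within one pair, bound the conditional variance of the residual by $e_{v,\tau}$ and use independence under the reweighted law. For any coefficients $c_i$, this gives
$$\mathbb E\Big(\sum_ic_iZ_i\Big)^2\le\sum_i\frac{c_i^2s_i}{\gamma'_i}.$$
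Choose $\Phi=\sum_ic_iZ_i$ with $c_i=w_iq_i^2a_i/(s_i\|a\|_S)$, taking $c_i=0$ when $q_i=0$. Then $D\Phi[a]=\|a\|_S$ and
$$\mathbb E\Phi^2\le\frac{\sum_iw_iq_i^3a_i^2}{\|a\|_S^2}\le1.$$
Finally, $|c_i|\le q_i/s_i\le1/\gamma$ whenever $q_i>0$, and $|Z_i|\le n/\gamma$. There are at most $m$ links, so $|\Phi|\le K$. ∎

### D.2. Proof of Lemma 4.2

**Part (a).** Let link $i$ have head $v$. The spread is multilinear in the link probabilities, and $dp_i/d\theta_i=1-p_i$. Therefore
$$\frac{\partial f}{\partial\theta_i}=\sum_{z\in V}\Pr(i\text{ is dead, and making it live newly activates }z).$$
Let $R_z$ be the set of nodes with a live path to $z$. On the displayed event, $v\in R_z$ and $S\cap R_z=\emptyset$, and the tail of $i$ is reached by a path avoiding $R_z$.

Fix a set $R$ with $v\in R$ and $S\cap R=\emptyset$. The event $R_z=R$ depends only on edges with heads in $R$. Reaching the tail of $i$ while avoiding $R$ depends only on the other edges, and it has probability at most $q_i$. Hence
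$$0\le\frac{\partial f}{\partial\theta_i}\le q_i\sum_z\Pr(v\in R_z,\ S\cap R_z=\emptyset)=q_i\,\Delta_v(S,\bar\theta).$$
Summing over links proves (a).

**Part (b).** Scale so that $|\Phi|\le1$. Let $\omega$ and $\omega'$ be the link states under $\bar\theta$ and $\bar\theta+\delta$, with link probabilities $p_i$ and $p'_i$. Couple them independently across links, so that link $i$ differs with probability $|p'_i-p_i|\le|\delta_i|$. Let $\omega^i$ be $\omega$ with coordinate $i$ taken from $\omega'$, and put
$$\mathcal E=\Phi(\omega')-\Phi(\omega)-\sum_i\big(\Phi(\omega^i)-\Phi(\omega)\big).$$

The cascade examines a link only when its tail is newly active and its head is inactive. Such a link is exposed. Changing links that are unexposed in $\omega$ therefore leaves the cascade unchanged.

It follows that $\mathcal E=0$ unless at least two links differ and one of them is exposed. In all cases, $|\mathcal E|$ is at most four times the number of ordered pairs $(i,j)$ of distinct differing links with $i$ exposed.

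Take such a pair and a simple path exposing $i$. This path does not use $i$. Either it also avoids $j$, or its initial segment exposes $j$. So one of the two links is exposed by a path that uses neither. This event has probability at most $q_i+q_j$ and is independent of coordinates $i$ and $j$. Thus
$$\mathbb E|\mathcal E|\le4\sum_{i\ne j}|\delta_i||\delta_j|(q_i+q_j)\le8\|\delta\|_1L_S(\delta).$$

Finally, $\mathbb E[\Phi(\omega^i)-\Phi(\omega)]=(p'_i-p_i)\,\partial\mathbb E\Phi/\partial p_i$, and $|\partial\mathbb E\Phi/\partial p_i|\le2q_i$. Since $|p'_i-p_i-(1-p_i)\delta_i|\le\delta_i^2/2$, the sum of these terms differs from $D\Phi[\delta]$ by at most $\sum_iq_i\delta_i^2\le\|\delta\|_1L_S(\delta)$. Adding the two errors proves (b). ∎
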